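# Tight Worst-Case Sparsity Bounds for Multiclass Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiclass solvers such as LaRank store one coefficient per support vector, a pair made of a training pattern and a class, and rely on such pairs being few. We determine how few they can be in the worst case over kernels. For $n$ patterns of norm at most $\nu$, $k$ classes, penalty $C\ge1/\nu^2$ and tolerance $\tau\le1/16$, the sparsest $\tau$-approximate solution has $\Theta(n\min\{k,\,C\nu^2/\tau,\,n+1/\tau\})$ support vectors. The obstacle is not specific to the SVM objective. Whenever $\nu^2N\ge n$, some training set is separable with unit margin and squared norm $N$, yet every expansion on its patterns with training error at most one third has $\Omega(\min\{\nu^2N,nk,n^2\})$ nonzero coefficients. This is tight. Up to a factor $\log n$, the same lower bound holds for arbitrary linear circuits that turn kernel values into class scores.

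## 1. Introduction

A kernel machine that recognizes $k$ classes from $n$ training patterns is described by an $n\times k$ matrix of coefficients (Crammer & Singer, 2001). Each nonzero entry is called a *support vector*. Their number governs the memory of the solver and the work needed to turn kernel values into scores. With two classes it is $O(n)$. With many classes it could be $k$ times larger, and the solvers designed for large $k$ count on this not happening.

**LaRank** Bordes et al. (2007) keep derivatives for the support vectors only. They bound the number of successful steps, and hence of support vectors, by $\max\{2\nu^2nC/\tau^2,\ 2nC/(\kappa\tau)\}$. Here $\nu$ bounds the norms of the patterns, $C$ is the slack penalty, and $\kappa,\tau$ are tolerances. Their argument follows that of Tsochantaridis et al. (2005).

**Frank–Wolfe** Lacoste-Julien et al. (2013) reach a duality gap of $nC\tau$ with $O(nC\nu^2/\tau)$ support vectors when $C\nu^2\ge1$. This is the best bound we know that is independent of $k$. Like LaRank's, it holds for arbitrary joint kernels on patterns and classes. It leaves open whether the very special joint kernel of ordinary multiclass problems allows sparser solutions.

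**Kernel Perceptrons** If a weight vector of squared norm $N$ separates the data with unit margin, the perceptron finds a consistent classifier with $O(\nu^2N)$ support vectors (Novikoff, 1962; Collins, 2002). This order is optimal for two classes (Cotter et al., 2013), but two-class examples never need more than $O(n)$ coefficients.

**Lower Bounds** Orthogonality arguments give bounds of order $1/\tau$ for Frank–Wolfe and cutting plane methods (Jaggi, 2013; Zhang et al., 2010). Applied to each pattern of a multiclass problem, they give $n/\tau$ and miss the factor $C\nu^2$ (section 4.2). Wang et al. (2021) describe high-dimensional data on which all constraints of the exact multiclass solution are active, which does not preclude sparse approximations. Arguments that count labelings (e.g. Daniely et al., 2012) have only $n\log k$ bits to work with.

**This Paper** We fix the labels and draw the *kernel* at random. A good classifier must then encode up to order $nk$ independent numbers. The following results are worst cases over kernels, and concern expansions on the training patterns.

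- For $C\nu^2\ge1$ and $\tau\le1/16$, the sparsest $\tau$-approximate solution has $\Theta(n\min\{k,C\nu^2/\tau,n+1/\tau\})$ support vectors. The lower bound applies to every feasible point with duality gap at most $nC\tau$.
- For $\nu^2N\ge n$, classifying two thirds of a separable training set can require $\Theta(\min\{\nu^2N,nk,n^2\})$ coefficients, whatever objective is used. The perceptron bound thus stays tight far beyond $n$.
- Linear factorizations of the coefficient matrix save at most a factor $O(\log n)$ on that bound.

Section 2 fixes the notation. Section 3 constructs the hard training sets, and section 4 compares the resulting lower bounds with upper bounds.

## 2. Multiclass Support Vector Machines

### 2.1. Kernel Expansions

The patterns $x_1\dots x_n$ have labels $y_i\in\{1\dots k\}$, with $n,k\ge2$. The kernel $K(x,\bar x)=\langle\phi(x),\phi(\bar x)\rangle$ satisfies $K(x_i,x_i)\le\nu^2$. An *expansion* is any real $n\times k$ matrix $\beta$. It defines

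$$w_y=\sum_i\beta_i^y\phi(x_i),\qquad S(x,y)=\langle w_y,\phi(x)\rangle=\sum_i\beta_i^yK(x_i,x).$$

The predicted class has the highest score, and ties go to the lowest index. We write $|\beta|_0$ for the number of nonzero entries and $\|w\|^2=\sum_y\|w_y\|^2$. The training set is *$N$-separable* if some $w$ with $\|w\|^2\le N$ achieves $S(x_i,y_i)\ge S(x_i,y)+1$ for all $i$ and all $y\ne y_i$.

A *linear circuit* is a directed acyclic graph with real edge weights. Its $n$ inputs carry the values $K(x_i,x)$, every other node computes the weighted sum of its predecessors, and $k$ designated nodes give the scores. Its size is its number of edges. Every circuit computes an expansion. Sparse matrices, products of sparse matrices and linearly decoded output codes are special cases.

### 2.2. Primal and Dual Programs

Let $\delta$ be the Kronecker symbol and set

$$h_i(y)=1-\delta(y,y_i)+S(x_i,y)-S(x_i,y_i),\qquad \ell_i=\max_yh_i(y).$$

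The primal and dual objectives are

$$P=\tfrac12\|w\|^2+C\sum_i\ell_i,\qquad D=\sum_i\beta_i^{y_i}-\tfrac12\|w\|^2 .$$

An expansion is *feasible* if $q_i(y)=\delta(y,y_i)-\beta_i^y/C$ is a probability distribution for each $i$. The minimum $P^*$ of $P$ equals the maximum of $D$ over feasible expansions. For feasible $\beta$, expanding $\|w\|^2=\sum_{i,y}\beta_i^yS(x_i,y)$ gives

$$P-D=C\sum_i\Big(\ell_i-\sum_yq_i(y)h_i(y)\Big).\tag{1}$$

A feasible $\beta$ is *$\tau$-approximate* if $h_i(y)\ge\ell_i-\tau$ whenever $q_i(y)>0$. This is LaRank's criterion with $\kappa=0$. By (1), it implies $P-D\le nC\tau$.

### 2.3. Tools

We use four published results.

- **(F1)** For each $\epsilon>0$ there is an integer $a(\epsilon)$ with the following property. Given a probability measure, a class of sets of VC dimension at most $v$, and an integer $M\ge a(\epsilon)v$, there are $M$ points on which the frequency of every set is within $\epsilon$ of its probability (Vapnik & Chervonenkis, 1971). We apply this to Boolean combinations of at most four half-spaces, whose VC dimension is at most a constant times the ambient dimension.
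- **(F2)** If $\xi$ is uniform on $[-1,1]^d$ and $u$ is a unit vector, the density of $\langle u,\xi\rangle$ is at most $1/\sqrt2$ (Ball, 1986).
- **(F3)** A list of $M\ge s$ polynomials of degree at most $\Delta$ in $s$ real variables takes at most $(8e\Delta M/s)^s$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).
- **(F4)** A $p\times p$ standard Gaussian matrix has operator norm at most $3\sqrt p$ with probability at least $1-e^{-p/2}$ (Davidson & Szarek, 2001).

## 3. Hard Training Sets

Each pattern will be the sum of a class signal and a nuisance vector. Small noise in the signal coordinates forces a good classifier to have high rank. Large noise in the remaining coordinates leaks into the signal through a random matrix $\Gamma$ hidden in the kernel. To cancel the leak in many directions at once, the coefficients must describe much of $\Gamma$.

The construction uses the classes $1\dots p$, where $p_0\le p\le k$ and $p_0$ is a sufficiently large absolute constant. We take $\nu=1$ until the end of the section and fix

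$$c_1=\frac1{2000},\qquad\gamma=\frac{c_1}{16},\qquad\eta=\frac{\gamma^2}{30},\qquad L=\frac3{c_1\eta}.$$

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

### 3.1. Elementary Block

For an absolute integer $\Lambda$, there are points $\xi_1\dots\xi_{\Lambda p}$ in $[-1,1]^{2p}$ such that, for every $u\in\mathbb R^{2p}$,

$$|\langle u,\xi_j\rangle|\ge\|u\|/30\quad\text{for at least nine tenths of the indices } j.\tag{2}$$

Indeed, by (F2) each slab $|\langle u,\xi\rangle|<\|u\|/30$ has probability less than $1/20$, and we apply (F1) with $\epsilon=1/20$. This is the usual small-ball argument (Koltchinskii & Mendelson, 2015).

Split $\xi_j=(\xi_j',\xi_j'')$ into two halves. Assign labels $y(j)\in\{1\dots p\}$ so that each is used $\Lambda$ times. A *block* consists of the $n_0=2\Lambda p$ patterns

$$x_j^\pm=\big(3e_{y(j)}\pm\xi_j',\ \pm L\xi_j''\big)\in\mathbb R^p\times\mathbb R^p,$$

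where $e_y$ is a standard basis vector and both members of a pair have label $y(j)$.

Given a $p\times p$ matrix $\Gamma$ of operator norm at most $1/2$, the kernel of the block is

$$K(x,\bar x)=\frac{x^\top M_\Gamma\,\bar x}{\rho},\qquad M_\Gamma=\begin{pmatrix}I&\Gamma\\ \Gamma^\top&I\end{pmatrix},\qquad\rho=2(L^2+16)p .$$

The eigenvalues of $M_\Gamma$ lie in $[1/2,3/2]$, and $K(x,x)\le1$ on the block.

Consider the classifier whose score for class $y\le p$ is the $y$-th coordinate of $x$, and whose other scores are zero. It gives at least $2$ to the correct class and at most $1$ to the others. Its squared norm is

$$\sum_{y\le p}\rho\,(e_y,0)^\top M_\Gamma^{-1}(e_y,0)\le2\rho p\le(A-1)\,n_0p,\qquad A=2L^2+33.\tag{3}$$

### 3.2. What a Good Classifier Must Contain

Given coefficients $\beta$ on the block, form the $p\times2p$ matrix with rows $\rho^{-1}\sum_i\beta_i^yx_i$, for $y\le p$, and subtract the mean row from every row. Call the result $Z=(Z_1,Z_2)$. It is a linear function of $\beta$ that *does not depend on $\Gamma$*. Write $ZM_\Gamma=(G,H)$, so that

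$$G=Z_1+Z_2\Gamma^\top,\qquad H=Z_1\Gamma+Z_2 .$$

Let $u_y$ be row $y$ of $(G,LH)$. Up to a term common to the classes $y\le p$,

$$S(x_j^\pm,y)=3G_{y,y(j)}\pm\langle u_y,\xi_j\rangle .\tag{4}$$

We say that $\beta$ *serves* the block if it classifies at least three fifths of the block correctly, or if its total loss $\sum\ell_i$ on the block is less than $n_0$. The second alternative means that its loss is lower than that of the zero classifier.

**Lemma 1** *If $\beta$ serves the block, then $Z\ne0$, and $\bar Z=Z/\|Z\|_F$ satisfies*

$$\|\bar Z_1\|_*\ge4\gamma\sqrt p,\qquad\|\bar Z_1\Gamma+\bar Z_2\|_F\le\eta/2 .$$

**Proof** Let $d$ be the diameter of $\{u_1\dots u_p\}$, attained by classes $a$ and $b$. If $d=0$, the first $p$ classes tie on every pattern and the block is not served. Hence $d>0$ and $Z\ne0$. The rows $u_y$ sum to zero, so $\|u_y\|\le d$. Put

$$t_j=|\langle u_a-u_b,\xi_j\rangle|,\qquad m_y=6\big(|G_{yy}|+|G_{ay}|+|G_{by}|\big).$$

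Fix $j$ and write $y=y(j)$. Exchanging the names $a,b$ if necessary, assume $\langle u_a-u_b,\xi_j\rangle\ge0$. By (4),

$$\big[S(x_j^+,a)-S(x_j^+,y)\big]+\big[S(x_j^-,b)-S(x_j^-,y)\big]=t_j+3G_{ay}+3G_{by}-6G_{yy}\ \ge\ t_j-m_y .\tag{5}$$

We claim that $\sum_ym_y\ge pd/300$.

Suppose first that three fifths of the patterns are classified correctly. Then both members are correct in at least one fifth of the pairs. For these pairs the left side of (5) is nonpositive, so $m_{y(j)}\ge t_j$. By (2), at least one tenth of all pairs therefore have $m_{y(j)}\ge d/30$. Since $\sum_jm_{y(j)}=\Lambda\sum_ym_y$, the claim follows.

Suppose instead that the total loss is less than $2\Lambda p$. If $y(j)\notin\{a,b\}$, then (5) shows that pair $j$ has loss at least $2+t_j-m_{y(j)}$. If $y(j)\in\{a,b\}$, compare both patterns with the other class in $\{a,b\}$. The nuisance terms in (4) cancel, and the pair has loss at least $2-m_{y(j)}$. Summing over $j$ and using (2),

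$$\Lambda\sum_ym_y>\Big(\frac9{10}-\frac2p\Big)\Lambda p\,\frac d{30},$$

which again proves the claim.

Each row of $G$ has $\ell_1$ norm at most $d\sqrt p$. For $p\ge p_0$ we obtain

$$\|G\|_*\ \ge\ \sum_y|G_{yy}|\ \ge\ \frac{pd}{1800}-2d\sqrt p\ \ge\ c_1pd .$$

In particular $\|G\|_F\ge c_1d\sqrt p$. The bound $\|u_y\|\le d$ gives $\|(G,H)\|_F\le d\sqrt p$ and $\|H\|_F\le d\sqrt p/L$. The eigenvalue bounds on $M_\Gamma$ then give

$$\tfrac23c_1d\sqrt p\le\|Z\|_F\le2d\sqrt p .$$

Hence $\|H\|_F/\|Z\|_F\le3/(2c_1L)=\eta/2$, which is the second assertion.

For the first, note that $Z_1(I-\Gamma\Gamma^\top)=G-H\Gamma^\top$ and that $I-\Gamma\Gamma^\top$ has operator norm at most one. Thus

$$\|Z_1\|_*\ge\|G\|_*-\tfrac12\sqrt p\,\|H\|_F\ge c_1pd-\frac{pd}{2L}\ge\frac{c_1pd}2 .$$

Dividing by $\|Z\|_F$ gives $\|\bar Z_1\|_*\ge c_1\sqrt p/4=4\gamma\sqrt p$. □

### 3.3. Random Kernels

Draw $\Gamma=\Gamma_0/(6\sqrt p)$, where $\Gamma_0$ is a standard Gaussian matrix conditioned to have operator norm at most $3\sqrt p$. By (F4), the conditioning multiplies probabilities by at most $2$.

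A matrix $Y=(Y_1,Y_2)$ with $\|Y\|_F=1$ *fits* $\Gamma$ if

$$\|Y_1\|_*\ge2\gamma\sqrt p\qquad\text{and}\qquad\|Y_1\Gamma+Y_2\|_F\le\eta .$$

If $\beta$ serves the block, every unit matrix $Y$ with $\|Y-\bar Z\|_F\le\eta/4$ fits $\Gamma$. This follows from Lemma 1, because replacing $\bar Z$ by $Y$ changes the first norm by at most $\eta\sqrt p/4$ and the second by at most $3\eta/8$.

**Lemma 2** *A fixed unit matrix $Y$ fits $\Gamma$ with probability at most $2e^{-\gamma^2p^2}$.*

**Proof** We may assume $\|Y_1\|_*\ge2\gamma\sqrt p$. Let $\sigma_1\dots\sigma_r$ be the singular values of $Y_1$ that are at least $\gamma/\sqrt p$. They sum to at most $\sqrt r$, and the others sum to at most $\gamma\sqrt p$. Hence $r\ge\gamma^2p$.

Let $a_l$ and $b_l$ be the corresponding left and right singular vectors. Then $a_l^\top(Y_1\Gamma+Y_2)=\sigma_lb_l^\top\Gamma+a_l^\top Y_2$. If $Y$ fits $\Gamma$, it follows that

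$$\sum_{l\le r}\Big\|b_l^\top\Gamma_0+\frac{6\sqrt p}{\sigma_l}a_l^\top Y_2\Big\|^2\le\frac{36\,\eta^2p^2}{\gamma^2}=\frac{\gamma^2p^2}{25}\le\frac{rp}{25}.$$

Before conditioning, the rows $b_l^\top\Gamma_0$ form a standard Gaussian vector of dimension $rp$, whose density is at most $(2\pi)^{-rp/2}$. A ball of squared radius $rp/25$ in that dimension has volume at most $(2\pi e/25)^{rp/2}$. The probability of the event is therefore at most $(e/25)^{rp/2}\le e^{-rp}\le e^{-\gamma^2p^2}$. Conditioning contributes the factor $2$. □

It remains to discretize $\bar Z$. We use random hyperplanes, as in Plan and Vershynin (2014). For an absolute integer $\Lambda'$, there are $p\times2p$ matrices $R_1\dots R_{\Lambda'p^2}$ such that

$$\text{unit matrices }Y,Y'\text{ with }\operatorname{sign}\langle Y,R_l\rangle=\operatorname{sign}\langle Y',R_l\rangle\text{ for all }l\text{ satisfy }\|Y-Y'\|_F\le\eta/4.\tag{6}$$

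Indeed, a Gaussian $R$ gives different signs with probability equal to the angle between $Y$ and $Y'$ divided by $\pi$, which is at least $\|Y-Y'\|_F/\pi$. We apply (F1) with $\epsilon=\eta/(4\pi)$.

For each sign vector realized by a nonzero matrix, fix one unit matrix that realizes it, and call it the *representative* of that vector.

### 3.4. Counting

The final step counts sign vectors, in the manner of Warren (1968) and of the dimension arguments for linear circuits (Valiant, 1977). It applies to any family of coefficient matrices with few parameters.

**Theorem 1** *There are absolute constants $c>0$, $A$ and $p_0$ with the following property. Let $p_0\le p\le\min\{k,cn\}$ and $\nu>0$. Let $\mathcal B\subset\mathbb R^{n\times p}$ be the union of the images of $\Psi$ polynomial maps of degree at most $\Delta\ge1$ in $s$ real variables, where $1\le s\le np$ and*

$$\log\Psi+s\log\frac{e\Delta np}{s}\le c\,np.\tag{7}$$

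*Then there is an $(Anp/\nu^2)$-separable training set with $K(x_i,x_i)\le\nu^2$ on which every expansion whose first $p$ columns belong to $\mathcal B$ misclassifies more than $n/3$ patterns. Moreover, for every $C>0$, each such expansion satisfies*

$$P-P^*\ \ge\ \frac{nC}3\,\min\Big\{1,\frac{C\nu^2}{Ap}\Big\}.\tag{8}$$

**Proof** Assume first that $\nu=1$. Take $c\le1/(40\Lambda)$. Place $m=\lfloor n/n_0\rfloor$ blocks in mutually orthogonal subspaces, with independent matrices $\Gamma^{(1)}\dots\Gamma^{(m)}$. They contain $mn_0\ge19n/20$ patterns. Complete the training set with orthonormal patterns of label $1$, orthogonal to all blocks. By (3), the result is $Anp$-separable.

Let $Z^{(t)}$ be the matrix $Z$ of block $t$. On each of the $\Psi$ pieces of $\mathcal B$, the numbers $\langle Z^{(t)},R_l\rangle$ are polynomials of degree at most $\Delta$ in the $s$ parameters. There are at most $\Lambda'np$ of them, and they do not depend on the random matrices. By (F3), as $\beta$ ranges over $\mathcal B$, they take at most

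$$\Psi\,(8e\Lambda'\Delta np/s)^s\tag{9}$$

joint sign vectors.

Fix one joint sign vector. It determines at most one representative per block. By Lemma 2 and independence, the probability that at least $m/20$ of these representatives fit their matrices $\Gamma^{(t)}$ is at most

$$2^m\big(2e^{-\gamma^2p^2}\big)^{m/20}\le e^{-\gamma^2p^2m/40}\le e^{-\gamma^2np/(160\Lambda)}.\tag{10}$$

Here we used $p\ge p_0$ and $mp^2\ge np/(4\Lambda)$.

By (7), the logarithm of (9) is at most $(1+\log 8\Lambda')\,cnp$. For small enough $c$, the product of (9) and (10) is less than one. We can therefore fix the matrices $\Gamma^{(t)}$ so that every joint sign vector has fewer than $m/20$ fitting representatives. By (6) and Lemma 1, the representative of a served block fits. Hence every expansion under consideration leaves more than $19m/20$ blocks unserved.

The number of errors then exceeds $\frac25(\frac{19}{20})^2n>n/3$.

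For (8), orthogonality splits $P$ into one independent term per block and one for the remaining patterns. On an unserved block the term is at least $Cn_0$. Multiply the classifier of section 3.1 by $\mu=\min\{1,C/(Ap)\}$. By (3), this shows that the minimum of the term is at most

$$\tfrac12\mu^2An_0p+(1-\mu)Cn_0\le Cn_0-\tfrac12\mu Cn_0 .$$

Every other term is at least its own minimum. Summing gives $P-P^*\ge\frac12(\frac{19}{20})^2\mu nC\ge\mu nC/3$.

For general $\nu$, apply this to the family $\nu^2\mathcal B$ and multiply the kernel by $\nu^2$. The new primal objective at $(\beta,C)$ is $\nu^{-2}$ times the old one at $(\nu^2\beta,C\nu^2)$. □

**Corollary** *For an absolute constant $c'>0$, and after enlarging $p_0$, the family $\mathcal B$ in Theorem 1 can be any of the following:*

1. *the matrices with at most $c'np$ nonzero entries;*
2. *the matrices of rank at most $c'p$;*
3. *the matrices computed by linear circuits of size at most $c'np/\log n$.*

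**Proof** In the first case, take $s=\lfloor c'np\rfloor$, $\Delta=1$ and $\Psi=\binom{np}{s}\le(enp/s)^s$. In the second, write the matrix as a product of two factors, so that $s=\lfloor c'p\rfloor(n+p)\le2c'np$, $\Delta=2$ and $\Psi=1$. In both cases (7) holds for small $c'$, because $x\log(1/x)\to0$ as $x\to0$.

In the third case, let $s=\lfloor c'np/\log n\rfloor$. Gates without an incoming edge compute zero and can be merged, which leaves at most $n+s+1$ nodes. After adding edges of weight zero, there are $\Psi\le(n+s+1)^{2s+p}$ choices for the edges and the $p$ outputs. The entries of the matrix have degree at most $s$ in the edge weights. The left side of (7) is thus $O((s+p)\log n)$. This is at most $cnp$ when $c'$ is small and $n\ge p_0$ is large. □

## 4. Comparing Upper and Lower Bounds

### 4.1. Comparing Classifiers

We first drop the SVM objective and ask only for a low training error.

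**Theorem 2** *Let $\nu^2N\ge n$ and $s^*=\min\{\nu^2N,\ nk,\ n^2\}$.*

*(a) Every $N$-separable training set has an expansion with no training error and $|\beta|_0\le4s^*$.*

*(b) On some $N$-separable training set, every expansion with at most $n/3$ errors has $|\beta|_0=\Omega(s^*)$.*

*(c) On some $N$-separable training set, every linear circuit with at most $n/3$ errors has size $\Omega(s^*/\log n)$.*

**Proof** (a) Let $w^*$ be the separator. Run the perceptron, updating two coefficients whenever a wrong class scores at least as much as the correct one. After $u$ updates, $\langle w,w^*\rangle\ge u$ and $\|w\|^2\le2\nu^2u$. It therefore stops after at most $2\nu^2N$ updates, with $|\beta|_0\le4\nu^2N$. The bound $nk$ is trivial.

If $k>n$, choose $n$ classes that include all the labels. Project their vectors $w_y^*$ on the span of the patterns, subtract their mean, and give the zero vector to the other classes. The correct class has the strictly largest of $n$ scores that sum to zero. Its score is thus positive, and this expansion makes no error with at most $n^2$ coefficients.

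(b, c) Let $p=\lfloor\min\{k,cn,\nu^2N/(An)\}\rfloor$. If $p\ge p_0$, then $np=\Omega(s^*)$ and the corollary applies. Otherwise $s^*=O(n)$. In that case take orthogonal patterns of norm $\nu$, all with label $2$. They are $(n/\nu^2)$-separable. Each correctly classified pattern needs a nonzero row in $\beta$, and hence an edge leaving its input node. □

### 4.2. Comparing Approximate Solutions

**Theorem 3** *Let $C\nu^2\ge1$, $0<\tau\le1/16$, and*

$$s^\dagger=n\,\min\Big\{k,\ \frac{C\nu^2}{\tau},\ n+\frac1\tau\Big\}.$$

*(a) Every training set has a $\tau$-approximate solution with at most $4s^\dagger$ support vectors.*

*(b) On some training set, every feasible expansion with $P-D\le nC\tau$ has $\Omega(s^\dagger)$ support vectors. In particular, so does every $\tau$-approximate solution.*

**Proof of (a)** The bound $nk$ is trivial. We treat the other two terms separately.

*The term $C\nu^2/\tau$.* Put $T=C\nu^2/\tau$ and $r=\lceil T\rceil$. We start with Maurey's sampling argument (Pisier, 1981). In an optimal solution with weight vector $w^*$, replace each distribution $q_i$ by the empirical distribution of $r$ independent draws from it. The expected loss in $D$ is

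$$\tfrac12\mathbb E\|w-w^*\|^2\le\frac{nC^2\nu^2}{2r}.$$

So some feasible $q'$ with $|q'|_0\le nr$ loses no more than this amount.

Now let $q$ maximize $D-\lambda|q|_0$ over the feasible set, where $\lambda=\tau^2/(4\nu^2)$. Comparing $q$ with $q'$ gives

$$|q|_0\le nr+2nT^2/r\le n(3T+1).$$

Hence $|\beta|_0\le|q|_0+n\le4nT$.

Since $q$ maximizes $D$ on its own support, $h_i$ is constant on the support of $q_i$. Suppose that some $h_i(y)$ exceeds this constant by more than $\tau$. Replacing $q_i$ by $(1-t)q_i+te_y$ increases $D$ by more than $Ct\tau-C^2t^2\nu^2$. For $t=1/(2T)$, this quantity equals $\lambda$. The move adds at most one entry to the support, which contradicts the choice of $q$. Thus $q$ is $\tau$-approximate.

*The term $n+1/\tau$.* Let $k'=\max\{n,\lceil1/\tau\rceil\}\le n+1/\tau$, and assume $k>k'$. Choose $k'$ classes that include all the labels, solve the problem exactly on these classes, and set all other coefficients to zero. This uses at most $nk'$ support vectors.

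Fix $i$ and put $\sigma=S(x_i,y_i)$. Let $\ell_i'$ be the loss in the restricted problem. Every class in the support of $q_i$ has $h_i(y)=\ell_i'$. The $k'$ scores sum to zero, so some wrong class among them scores at least $-\sigma/(k'-1)$. Therefore

$$\ell_i'\ge\max\Big\{0,\ 1-\sigma-\frac\sigma{k'-1}\Big\}.$$

Every omitted class has $h_i(y)=1-\sigma$, which exceeds $\ell_i'$ by at most

$$\min\Big\{1-\sigma,\ \frac{\sigma}{k'-1}\Big\}\le\frac1{k'}\le\tau .$$

The solution is thus $\tau$-approximate for all $k$ classes. □

**Proof of (b)** First take orthogonal patterns of squared norm $1/C\le\nu^2$. If row $i$ has $s_i$ negative entries, its contribution to $D$ is at most $\frac C2(1-\frac1{s_i+1})$. The optimal contribution is $\frac C2(1-\frac1k)$. A gap of at most $nC\tau$ therefore requires

$$\frac1n\sum_i\frac1{s_i+1}\le2\tau+\frac1k\le\frac58 .$$

By convexity, the mean of $s_i+1$ is at least $u=1/(2\tau+1/k)$. Since $u\ge8/5$, we have $u-1\ge3u/8$, and so

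$$|\beta|_0\ge\tfrac18\,n\min\{k,1/\tau\}.\tag{11}$$

Next let $p=\lfloor\min\{k,cn,C\nu^2/(4A\tau)\}\rfloor$. If $p\ge p_0$, take the training set given by the first case of the corollary. By (8), every expansion with $|\beta|_0\le c'np$ has $P-P^*>nC\tau$. Since $D\le P^*$, a gap of at most $nC\tau$ requires

$$|\beta|_0=\Omega\big(n\min\{k,\ n,\ C\nu^2/\tau\}\big).\tag{12}$$

If $p<p_0$, the right side of (12) has order $n$, and the orthogonal example proves it.

When $n\ge1/\tau$, bound (12) is $\Omega(s^\dagger)$. When $n<1/\tau$, bound (11) is $\Omega(s^\dagger)$. □

### 4.3. Comparing Optimizers

Throughout this section, $C\nu^2\ge1$ and $\tau\le1/16$.

An elementary step of LaRank creates at most two support vectors. The same is true of an arg max call in any solver that starts from zero and uses only the labels and the classes returned by such calls. By Theorem 3, reaching a gap of $nC\tau$ takes $\Omega(s^\dagger)$ steps and $\Omega(s^\dagger)$ calls in the worst case. This holds for every schedule and every step selection rule.

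When $n$ and $k$ are both at least $C\nu^2/\tau$, the lower bound is $\Omega(nC\nu^2/\tau)$. The term $\nu^2nC/\tau^2$ in LaRank's bound can then be reduced by at most a factor of order $1/\tau$, and the bound of Lacoste-Julien et al. (2013) is optimal even for ordinary multiclass kernels. When $C\nu^2/\tau$ is much larger than $n+1/\tau$, Theorem 3(a) gives sparser solutions than either bound, with a count that does not depend on $C$ or on the kernel.

The variant LaRankGap stops when the duality gap falls below $C$, which corresponds to $\tau=1/n$. For $n\ge16$, Theorem 3 gives $\Theta(n\min\{k,n\})$ support vectors at this accuracy. If $k\le n$, every solution that passes this test may have to use a constant fraction of all $nk$ coefficients. On such problems the solution is, up to a constant, as large as the full gradient.

## 5. Conclusion

We have determined, up to absolute constants, the worst-case number of support vectors of approximate multiclass SVM solutions, and the worst-case number of coefficients needed to classify separable data. Both can reach a constant fraction of $nk$. The cause lies in the kernel, and neither a different objective nor a linear factorization of the coefficients avoids it.

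The results have limits. The hard kernels are linear kernels chosen for the purpose, and the constants are far too small to predict behavior on benchmark data. The lower bounds do not cover expansions on synthetic patterns or nonlinear rules such as nearest neighbors. Theorem 3(a) shows that sparse solutions exist, but not that LaRank finds them.
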